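\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathsf{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\vt}{\bm{\theta}}
\newcommand{\bS}{\bm{\Sigma}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
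\newcommand{\mb}[1]{\mathbf{#1}}
\newcommand{\toP}{\to_{\mathbb{P}}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{On the Limits of Weak-to-Strong Generalization:\\
An Information-Theoretic Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student trained on a teacher's labels can be more accurate than the teacher. Moniri and Hassani characterized when this happens for two ridge regressions on isotropic data, and later work has treated other covariances and other particular students. We determine the limit over \emph{all} students in high-dimensional Gaussian linear regression. First, for a ridge teacher and a general covariance, we compute the smallest test error achievable from a given number of teacher labels. An explicit student attains it, and this gives the exact phase boundary of weak-to-strong generalization. Second, for a smooth strongly convex teacher penalty and a general prior, we show that the error of the best under-parameterized student depends on the penalty only through the teacher's test error. Both results rest on a finite-sample inequality, which shows that the teacher's entire debiased weight vector is close in relative entropy to the target plus white noise.
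\end{abstract}

\section{Introduction}

A model trained only on the predictions of another model can end up more accurate than the model it imitates. \citet{burns} observed this when fine-tuning GPT-4 on labels from a GPT-2-level supervisor, and called it weak-to-strong generalization. Their motivation was the oversight of systems that are more capable than their supervisors. For that purpose, one needs to know how large the effect can be and when it cannot occur.

\citet[Theorem 5]{mh} gave a phase diagram for a basic model, in which both stages are ridge regressions on isotropic Gaussian data. There, an over-regularized teacher is never beaten. An under-regularized teacher is beaten by a suitably tuned under-parameterized student, and by an over-parameterized student under a further condition.

That analysis, and the exact analyses that followed it, fix a family of students in advance. When the family fails, one cannot tell whether the teacher's labels contain nothing more or whether the family is unable to use them. When it succeeds, one cannot tell how much room is left. In this paper we answer both questions by minimizing the test error over every learning algorithm.

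\subsection{Contributions}
\begin{itemize}
\item In Section~\ref{sec:ridge}, as a baseline, we show that the regularization threshold of \citet{mh} for ridge students is exact at finite sample sizes and for every covariance. We also correct their condition for over-parameterized students.

\item In Section~\ref{sec:all}, we compute the limiting error of the best possible student of a ridge teacher, for a general covariance and in both parameterization regimes (Theorem~\ref{thm:opt}). This yields the phase diagram over all algorithms (Theorem~\ref{thm:phase}). For isotropic data, weak-to-strong generalization is possible if and only if
\[
\frac{(\lambda_t-\lambda_t^\star)^2}{(1+\gamma_t+\lambda_t)^2-4\gamma_t}>\Big(1-\frac1{\gamma_s}\Big)_+ .
\]
Here $\lambda_t$ is the teacher's ridge parameter, $\lambda_t^\star$ is its optimal value, and $\gamma_t,\gamma_s$ are the ratios of dimension to sample size for the teacher and the student.

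\item In Section~\ref{sec:nonlinear}, we allow general convex penalties and general priors, neither of which has to be separable. A teacher with test error $\ell$ and $n_t$ samples turns out to be worth exactly one observation of the target in white noise of variance $\ell/n_t$ (Theorem~\ref{thm:general}). The tool behind this result and Theorem~\ref{thm:opt} is a non-asymptotic relative entropy bound (Theorem~\ref{thm:entropy}).
\end{itemize}

\subsection{Related Works}

\paragraph{Theoretical Results.}
\citet{ildiz} and \citet{zeinalpour} study ridgeless students under anisotropic covariance. The latter find the sample sizes at which such a student wins under a power-law spectrum. \citet{medvedev} and \citet{wu-rf} treat random-features students, and \citet{wu-self} treat repeated self-training. The closest work is that of \citet{dang}, who derive the limiting risk of a ridge student for a general covariance and a deterministic target. They show that the best affine combination of teacher and student generically improves on the teacher. \citet{lecoiu} prove that self-distillation is optimal among spectral shrinkage estimators in spiked models, in a setting where the original training data remain available. \citet{li} show that a teacher's accuracy does not determine its value to a fixed student. To our knowledge, the exact optimum over all students has not been found before, even for isotropic ridge regression.

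\paragraph{Debiased Estimators.}
Debiased convex estimators are known to behave like the target plus Gaussian noise, in the sense of low-dimensional marginals or of Lipschitz test functions \citep{bellec,cmw}. The idea of improving a convex estimator by applying a Bayes denoiser to its debiased version appears in \citet[Section 7]{cm}, and the students we construct follow it. Such approximations do not give a lower bound over all algorithms, because two vectors at a vanishing distance from each other can carry very different information. This is why we need an approximation in relative entropy.

Our proof starts from a density formula of Kac--Rice type, in the tradition of \citet{skovgaard}; see \citet{asgari} for the use of such formulas in high dimensions. Lemma~\ref{lem:info} adapts an argument of \citet{pw}.

\subsection{Notation}
Vectors and matrices are set in bold, and $\|\cdot\|$ is the Euclidean or operator norm. We write $\KL$, $W_2$, $I$ and $h$ for relative entropy, quadratic Wasserstein distance, mutual information and differential entropy. We let $\mmse(\vt\mid V)=\E\|\vt-\E[\vt\mid V]\|^2$. The symbol $\mb z$ always denotes a standard Gaussian vector independent of everything else.

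\section{The Linear Case}
\label{sec:linear}

The teacher observes $n_t$ independent samples, stacked as $(\bX,\mb y)$, from the model
\[
\mb x_i\sim\N(\mb 0,\bS),\qquad y_i=\vb_\star^\top\mb x_i+\varepsilon_i,\qquad \varepsilon_i\sim\N(0,\sigma^2).
\]
Here $\bS\succ0$ and $\sigma>0$. The target $\vb_\star\in\R^d$, the covariates and the noise are independent. The teacher's weights and training error are
\begin{equation}\label{eq:teacher}
\hat\vb_t=\argmin_{\vb}\Big[\frac1{2n_t}\|\mb y-\bX\vb\|^2+\rho(\vb)\Big],
\qquad T=\frac1{n_t}\|\mb y-\bX\hat\vb_t\|^2 .
\end{equation}
The student receives $n_s$ fresh covariates $\tilde\bX$ from the same distribution, with labels $\tilde{\mb y}=\tilde\bX\hat\vb_t$, and returns $\hat\vb_s$. The test errors are
\[
\cL_p=\sigma^2+\|\bS^{1/2}(\hat\vb_p-\vb_\star)\|^2,\qquad p\in\{t,s\}.
\]
A \emph{student} is any measurable function of $(\tilde\bX,\tilde{\mb y})$. It may be tuned to the parameters of the problem, namely $\bS,\sigma,n_t,\rho$ and the law of $\vb_\star$. Our object of study is
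\[
\cL_{\rm opt}:=\inf_{\text{students}}\E\,\cL_s
=\sigma^2+\mmse(\bS^{1/2}\vb_\star\mid\tilde\bX,\tilde{\mb y}).
\]
Predictors that are nonlinear in the test point cannot do better, since the conditional mean of a test label is linear in the test point.

In this section $\rho(\vb)=\lambda_t\|\vb\|^2/2$ with $\lambda_t>0$, and $\vb_\star\sim\N(\mb0,d^{-1}\bI)$, as in \citet{mh}. Limits are taken under the following assumptions.

\begin{assumption}\label{as:prop}
The noise level $\sigma$ is fixed, and $d,n_t,n_s\to\infty$ with $d/n_t\to\gamma_t\in(0,\infty)$ and $d/n_s\to\gamma_s\in(0,\infty)$.
\end{assumption}

\begin{assumption}\label{as:spec}
The parameter $\lambda_t$ is fixed. The eigenvalues of $\bS$ lie in a fixed compact subset of $(0,\infty)$, and their empirical distribution converges weakly. We write $\av{f(s)}$ for the integral of $f$ against the limit.
\end{assumption}

\begin{definition}\label{def:kappa}
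Let $\lambda_t^\star=\sigma^2\gamma_t$. Let $\kappa$ be the unique positive solution of the first equation below, and define $\chi\in(0,1)$ and $\tau$ by the other two:
\[
\kappa-\lambda_t=\gamma_t\av{\frac{\kappa s}{s+\kappa}},\qquad
\chi=1-\gamma_t\av{\frac{s^2}{(s+\kappa)^2}},\qquad
\tau=\kappa+\frac{\lambda_t^\star-\lambda_t}{\chi}.
\]
\end{definition}

The limiting errors of the teacher are well known \citep[see, e.g.,][]{dw}. We record them in the form that we need.

\begin{proposition}\label{prop:teacher}
Under Assumptions~\ref{as:prop} and~\ref{as:spec},
\[
\cL_t\toP\ell:=\frac{\tau}{\gamma_t}=\sigma^2+\av{\frac{\kappa^2s+\tau s^2}{(s+\kappa)^2}},
\qquad T\toP\frac{\lambda_t^2}{\kappa^2}\,\ell .
\]
\end{proposition}

When $\bS=\bI$, the phase diagrams depend on just two numbers:
\begin{equation}\label{eq:c}
c=\frac{\lambda_t^\star-\lambda_t}{\sqrt{(1+\gamma_t+\lambda_t)^2-4\gamma_t}},
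\qquad \omega=\sqrt{(1-1/\gamma_s)_+}.
\end{equation}
The first measures how badly the teacher is tuned. The square of the second is the fraction of directions that the student never sees.

\subsection{Setting 1: Ridge Students}
\label{sec:ridge}

We begin with the student $\hat\vb_s=(\tilde\bX^\top\tilde\bX+n_s\lambda_s\bI)^{-1}\tilde\bX^\top\tilde{\mb y}$, where $\lambda_s>0$.

\begin{theorem}\label{thm:ridge}
The ridge student satisfies the following. Parts (a) and (b) hold for every $\bS\succ0$ and at finite $d,n_t,n_s$.
\begin{itemize}
\item[(a)] If $\lambda_t\ge\sigma^2d/n_t$, then $\E\cL_s>\E\cL_t$ for every $\lambda_s>0$.
\item[(b)] If $\lambda_t<\sigma^2d/n_t$ and $n_s\ge d+2$, then $\E\cL_s<\E\cL_t$ for all sufficiently small $\lambda_s>0$.
\item[(c)] Under Assumption~\ref{as:prop} with $\bS=\bI$ and $\gamma_s>1$, the limit of $\cL_s-\cL_t$ is negative for some $\lambda_s>0$ if and only if
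\begin{equation}\label{eq:ridgecond}
c>\frac{1+\omega}{3-\omega}=\frac1{4\gamma_s-1-4\sqrt{\gamma_s^2-\gamma_s}}.
\end{equation}
\end{itemize}
\end{theorem}

Part (c) follows from the risk formula of \citet{mh}. In the May 2025 version of their Theorem 5, the direction of this inequality and the sign of the square root are both reversed.

\subsection{Setting 2: Arbitrary Students}
\label{sec:all}

We now remove every restriction on the student. Let
\[
a(s)=\frac{s^2(s+\tau)}{(s+\kappa)^2}.
\]
Set $\xi=0$ if $\gamma_s\le1$. If $\gamma_s>1$, let $\xi>0$ be the unique solution of $\gamma_s\av{a(s)/(a(s)+\xi)}=1$.

\begin{theorem}\label{thm:opt}
Under Assumptions~\ref{as:prop} and~\ref{as:spec},
\begin{equation}\label{eq:Delta}
\cL_{\rm opt}-\E\cL_t\to\Delta_{\rm opt}:=
-\frac{(\lambda_t^\star-\lambda_t)^2}{\chi^2}\av{\frac{s^2}{(s+\kappa)^2(s+\tau)}}
+\av{\frac{s^2}{s+\tau}\cdot\frac{\xi}{a(s)+\xi}}.
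\end{equation}
The limit is attained by the student
\begin{equation}\label{eq:student}
\hat\vb_s=(\bS+\kappa\bI)(\bS+\tau\bI)^{-1}\,\bm\Gamma(\tilde\bX\bm\Gamma)^{+}\tilde{\mb y},
\qquad \bm\Gamma=\bS^{1/2}(\bS+\tau\bI)^{1/2}(\bS+\kappa\bI)^{-1},
\end{equation}
where $(\cdot)^+$ is the Moore--Penrose inverse.
\end{theorem}

The student \eqref{eq:student} is a weighted ridgeless regression followed by a fixed linear filter. The main content of the theorem is that no other algorithm does better. This does not follow from the Gaussian prior alone: the student does not see $\bX$, and $(\vb_\star,\hat\vb_t)$ is not jointly Gaussian. The sign of $\Delta_{\rm opt}$ gives the phase diagram.

\begin{theorem}\label{thm:phase}
Under Assumptions~\ref{as:prop} and~\ref{as:spec}, the following hold.
\begin{itemize}
\item If $\lambda_t=\lambda_t^\star$, then $\Delta_{\rm opt}\ge0$, with equality exactly when $\gamma_s\le1$.
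\item If $\lambda_t\ne\lambda_t^\star$, there is $\bar\gamma\in(1,\infty]$ such that $\Delta_{\rm opt}<0$ if and only if $\gamma_s<\bar\gamma$. Moreover, $\bar\gamma=\infty$ exactly when $\ell\ge\sigma^2+\av{s}$, that is, when the teacher is no better than the zero predictor.
\item If $\bS=\bI$, then $\Delta_{\rm opt}=(\omega^2-c^2)/(1+\tau)$. Hence some student beats the teacher in the limit if and only if $|c|>\omega$.
\end{itemize}
\end{theorem}

Since $(1+\omega)/(3-\omega)>\omega$ for $\omega<1$, an isotropic problem with $\gamma_s>1$ has three phases. For $c>(1+\omega)/(3-\omega)$, a ridge student beats the teacher. For $|c|\le\omega$, no algorithm does. For all other $c$, every ridge student fails and \eqref{eq:student} succeeds. This last phase contains both over-regularized and under-regularized teachers.

\paragraph{Mechanism of Weak-to-Strong Generalization.}
The teacher acts as if it had observed the target at noise level $\tau$ and applied the filter $s/(s+\kappa)$. The right filter for that noise level is $s/(s+\tau)$. The first term of \eqref{eq:Delta} is the gain from exchanging the filters, and the second is the cost of the directions that the student does not see. A ridge student can only shrink, so it can help only when $\kappa<\tau$.

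\paragraph{Other Related Work.}
Over-regularized teachers were already known to be beatable with extra resources. \citet[Theorem 8]{mh} give the student a direction correlated with the target, and the predictor of \citet{dang} queries the teacher at test time. The student \eqref{eq:student} uses neither. By Theorem~\ref{thm:general} below, unlimited access to the teacher cannot improve on \eqref{eq:Delta} with $\xi=0$.

\section{The Nonlinear Case}
\label{sec:nonlinear}

We now let the penalty $\rho$ in \eqref{eq:teacher} be any strongly convex $C^2$ function, and we let $\vb_\star$ have any law with finite second moment. Both the teacher and the best student are then nonlinear in their labels in general. For a number $\ell>0$, define
\[
\vt=\bS^{1/2}\vb_\star,\qquad \hat\vt=\bS^{1/2}\hat\vb_t,\qquad
\mb g=\bS^{-1/2}\nabla\rho(\hat\vb_t),\qquad
\mb u=\hat\vt+\sqrt{\ell/T}\;\mb g .
\]
The vector $\mb u$ is the debiased teacher. Let $P$ be the law of $(\vt,\mb u,T)$. Let $Q$ be the law under which $\vt$ has the same distribution,
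\[
\mb u=\vt+\sqrt{\ell/n_t}\;\mb z,
\]
and $T$ is independent of $(\vt,\mb u)$ with density $(4T)^{-1}e^{-|\log(T/\ell)|/2}$ on $(0,\infty)$. Finally, let $\varphi(x)=x-1-\log x$.

\begin{theorem}\label{thm:entropy}
For all $d\ge1$, $n_t\ge2$, $\bS\succ0$ and $\ell>0$,
\[
\KL(P\|Q)\le\cK:=\frac{n_t}2\,\E\,\varphi\Big(\frac{\cL_t}{\ell}\Big)
+\log\big(4n_t(d+1)\big)+\frac12\E\log\frac{\cL_t}{\sigma^2}+\E\Big|\log\frac T\ell\Big| .
\]
\end{theorem}

The penalty and the prior enter only through the teacher's test and training errors. If $\E(\cL_t-\ell)^2=O(1/n_t)$ with $\ell$ of order one, the first term is bounded and only the logarithmic terms remain.

To turn this into a statement about students, define the non-decreasing function
\[
M_d(x)=\mmse\big(\vt\mid\vt+\sqrt{x/n_t}\;\mb z\big).
\]
For log-concave priors we obtain a finite-sample result.

\begin{corollary}\label{cor:lc}
If the law of $\vb_\star$ is log-concave, then for every $\ell>0$,
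\[
\Big|\sqrt{\mmse(\vt\mid\hat\vb_t,T)}-\sqrt{M_d(\ell)}\Big|\le2\sqrt{2\ell\cK/n_t}.
\]
In particular, every student satisfies $\sqrt{\E\cL_s-\sigma^2}\ge\sqrt{M_d(\ell)}-2\sqrt{2\ell\cK/n_t}$.
\end{corollary}

For general priors, including sparse and discrete ones, we work in the proportional limit. The penalty, the covariance and the prior may all vary with $d$.

\begin{assumption}\label{as:general}
We have $\nabla\rho(\mb0)=\mb0$ and $\nabla^2\rho\succeq\lambda_0\bS$ for a fixed $\lambda_0>0$, and $\sup_d\E\|\vt\|^4<\infty$. The teacher's errors have deterministic limits: $\cL_t\toP\ell$ and $T\toP\bar T>0$.
\end{assumption}

\begin{theorem}\label{thm:general}
Under Assumptions~\ref{as:prop} and~\ref{as:general}, for every fixed $\eta\in(0,1)$,
\begin{equation}\label{eq:sandwich}
M_d\big((1-\eta)\ell\big)-o(1)\le\mmse(\vt\mid\hat\vb_t)\le M_d\big((1+\eta)\ell\big)+o(1).
\end{equation}
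Suppose also that $M_d$ converges pointwise to a function $M$ that is continuous at $\ell$. Then $\liminf\cL_{\rm opt}\ge\sigma^2+M(\ell)$ for every $\gamma_s$, and
\[
\cL_{\rm opt}\to\sigma^2+M(\ell)\qquad\text{if }\gamma_s<1 .
\]
\end{theorem}

Thus an under-parameterized student can beat the teacher in the limit if and only if $\sigma^2+M(\ell)<\ell$. Two teachers with the same sample size and the same test error are equally useful to the best student, however different their penalties are. This contrasts with the situation for a fixed student \citep{li}.

As an example, let $\bS=\bI$ and let the entries of $\sqrt d\,\vb_\star$ be independent copies of a variable $B$ with mean zero, unit variance and finite fourth moment. The proof of Proposition~\ref{prop:teacher} still applies to a ridge teacher, and $M(\ell)=\mmse(B\mid B+\sqrt\tau z)$. At $\lambda_t=\lambda_t^\star$ we have $\ell-\sigma^2=\tau/(1+\tau)$, which is the error of the best \emph{linear} estimator of $B$. So an optimally tuned ridge teacher can be beaten exactly when $B$ is not Gaussian, and the largest possible gain is $\tau/(1+\tau)-M(\ell)$.

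\paragraph{Mechanism of Weak-to-Strong Generalization.}
The teacher behaves like an invertible denoiser applied to a Gaussian observation of the target. The student can undo this denoiser and apply a better one, but it cannot reduce the noise in the observation. For product priors, the map $\ell\mapsto\sigma^2+M(\ell)$ is one step of the state evolution of approximate message passing with the Bayes denoiser \citep{bm}. A chain of students cannot take a second step, because each of them is a function of $\hat\vb_t$ and of independent covariates.

\section{Numerical Examples}

The following values are exact evaluations of our formulas, with $\bS=\bI$ and $\gamma_t=1/4$.

\paragraph{An over-regularized teacher.}
Let $\sigma=1$ and $\lambda_t=7/8$. Then $\kappa=1$, $\tau=1/3$, $c=-1/3$ and $\ell=4/3$. No ridge student improves on this teacher. The best student has error $5/4$ for $\gamma_s\le1$, and it beats the teacher exactly when $\gamma_s<9/8$.

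\paragraph{An under-regularized teacher.}
Let $\sigma=2$ and $\lambda_t=5/12$. Then $\kappa=1/2$, $\tau=37/32$ and $c=7/16$. An over-parameterized ridge student can win only for $\gamma_s<529/504\approx1.05$. The student \eqref{eq:student} wins for $\gamma_s<256/207\approx1.24$, and beyond this value no student does.

\section{Conclusion}

We determined the best error that any student can achieve from the labels of a penalized least-squares teacher. For ridge teachers with a Gaussian prior, the answer covers every proportional sample size. For general penalties and priors, it is exact for under-parameterized students and is a lower bound otherwise. Our proofs use Gaussian covariates and noise, and the optimal students are tuned to the parameters of the problem. Non-Gaussian designs and non-smooth penalties remain open.

{\small
\begin{thebibliography}{99}
\bibitem[Asgari et al.(2025)]{asgari} K. Asgari, A. Montanari, and B. Saeed. Local minima of the empirical risk in high dimension: General theorems and convex examples. arXiv preprint, 2025.
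\bibitem[Bai and Silverstein(2010)]{bs} Z. Bai and J. W. Silverstein. \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, 2010.
\bibitem[Bayati and Montanari(2011)]{bm} M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. \emph{IEEE Trans. Inf. Theory}, 2011.
\bibitem[Bellec and Zhang(2023)]{bellec} P. C. Bellec and C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. \emph{Ann. Statist.}, 2023.
\bibitem[Brascamp and Lieb(1976)]{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem[Burns et al.(2024)]{burns} C. Burns et al. Weak-to-strong generalization: Eliciting strong capabilities with weak supervision. \emph{ICML}, 2024.
\bibitem[Celentano and Montanari(2022)]{cm} M. Celentano and A. Montanari. Fundamental barriers to high-dimensional regression with convex penalties. \emph{Ann. Statist.}, 2022. arXiv:1903.10603.
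\bibitem[Celentano et al.(2023)]{cmw} M. Celentano, A. Montanari, and Y. Wei. The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.}, 2023.
\bibitem[Dang et al.(2026)]{dang} H. Dang, P. Patil, and A. Rinaldo. Prediction-only distillation in linear and logistic regression. arXiv:2607.15450, 2026.
\bibitem[Dobriban and Wager(2018)]{dw} E. Dobriban and S. Wager. High-dimensional asymptotics of prediction: Ridge regression and classification. \emph{Ann. Statist.}, 2018.
\bibitem[Guo et al.(2005)]{gsv} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem[Ildiz et al.(2025)]{ildiz} M. E. Ildiz, H. A. Gozeten, E. O. Taga, M. Mondelli, and S. Oymak. High-dimensional analysis of knowledge distillation: Weak-to-strong generalization and scaling laws. \emph{ICLR}, 2025.
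\bibitem[Lecoiu et al.(2026)]{lecoiu} R. Lecoiu, D. Mukherjee, and P. Sur. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778, 2026.
\bibitem[Li and Cai(2026)]{li} R. Li and X. Cai. Accuracy is not value: Choosing weak supervisors by what the student inherits. arXiv:2611.08959, 2026.
\bibitem[Medvedev et al.(2025)]{medvedev} M. Medvedev, K. Lyu, D. Yu, S. Arora, Z. Li, and N. Srebro. Weak-to-strong generalization even in random feature networks, provably. \emph{ICML}, 2025.
\bibitem[Moniri and Hassani(2025)]{mh} B. Moniri and H. Hassani. On the mechanisms of weak-to-strong generalization: A theoretical perspective. arXiv:2505.18346, 2025.
\bibitem[Otto and Villani(2000)]{ov} F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. \emph{J. Funct. Anal.}, 2000.
\bibitem[Polyanskiy and Wu(2016)]{pw} Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. \emph{IEEE Trans. Inf. Theory}, 2016.
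\bibitem[Rubio and Mestre(2011)]{rm} F. Rubio and X. Mestre. Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.}, 2011.
\bibitem[Talagrand(1996)]{tal} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 1996.
\bibitem[D.~Wu et al.(2026)]{wu-rf} D. Wu, L. Chen, T. Misiakiewicz, and M. Mondelli. Improved scaling laws via weak-to-strong generalization in random feature ridge regression. arXiv:2603.05691, 2026.
\bibitem[M.~Wu et al.(2026)]{wu-self} M. Wu, A. Y. Yang, and Q. Sun. Why self-training helps and hurts: Denoising vs.\ signal forgetting. arXiv:2602.14029, 2026.
\bibitem[Zeinalpour and Najafi(2026)]{zeinalpour} M. Zeinalpour and A. Najafi. An active-bottleneck mechanism for weak-to-strong generalization. arXiv:2609.33835, 2026.
\end{thebibliography}}

\newpage
\appendix

\section{Preliminaries}

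Throughout the appendix, $n=n_t$. The proofs appear in the order of the statements. Theorem~\ref{thm:entropy} is used in Appendix~\ref{app:opt}, and its proof in Appendix~\ref{app:entropy} does not rely on any of the other results.

Let $\bZ=\bX\bS^{-1/2}$ and $\tilde\bZ=\tilde\bX\bS^{-1/2}$, which have independent $\N(0,1)$ entries, and let $\psi(\mb b)=\rho(\bS^{-1/2}\mb b)$. Then $\hat\vt$ minimizes $\|\mb y-\bZ\mb b\|^2/(2n)+\psi(\mb b)$. With the residual $\mb r=\mb y-\bZ\hat\vt$ and $S=\|\bZ\|^2/n$, the optimality condition gives
\begin{equation}\label{eq:kkt}
\mb g=\nabla\psi(\hat\vt)=\bZ^\top\mb r/n,\qquad \|\mb g\|^2\le S\,T .
\end{equation}
The gradient of a strongly convex $C^2$ function is a $C^1$ diffeomorphism of $\R^d$. This applies to $\nabla\psi$ and to $\mb b\mapsto\mb b+\sqrt{\ell/T}\,\nabla\psi(\mb b)$. In particular, $(\mb u,T)$ and $(\hat\vb_t,T)$ determine each other.

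\begin{lemma}\label{lem:moments}
Suppose that Assumptions~\ref{as:prop} and~\ref{as:general} hold. Define $\mb u$ and $\cK$ with any sequence $\ell_d\to\ell$ in place of $\ell$, and let $\mb u_0=\hat\vt+\sqrt{\ell_d/\bar T}\,\mb g$. Then
\[
\E\cL_t\to\ell,\qquad \cK=o(n),\qquad \E\|\mb u\|^4=O(1),\qquad \E\|\mb u-\mb u_0\|^2\to0 .
\]
\end{lemma}

\begin{proof}
Let $Y=\|\mb y\|^2/n$. Given $\vt$, it is $(\sigma^2+\|\vt\|^2)/n$ times a chi-square variable with $n$ degrees of freedom. So $\E Y^2$ and $\E|\log Y|$ are bounded. Every moment of $S$ is bounded as well.

Comparing the objective at $\hat\vt$ and at $\mb0$ gives $T+\lambda_0\|\hat\vt\|^2\le Y$. Hence $\cL_t$ is bounded in $L^2$. Since $\cL_t\ge\sigma^2$, both $\cL_t$ and $\varphi(\cL_t/\ell_d)$ are uniformly integrable, and their means tend to $\ell$ and $0$ respectively.

Strong convexity gives $\lambda_0\|\hat\vt\|\le\|\mb g\|$. By \eqref{eq:kkt},
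\[
\sqrt T\le\sqrt Y\le\sqrt T+\sqrt S\,\|\hat\vt\|\le(1+S/\lambda_0)\sqrt T .
\]
So $\E|\log T|$ is bounded, and $\cK=o(n)$. The fourth moment bound follows from $\|\mb u\|\le\|\hat\vt\|+\sqrt{\ell_dS}$. Finally,
\[
\|\mb u-\mb u_0\|^2\le\ell_dS\big(1-\sqrt{T/\bar T}\big)^2\le\ell_dS(1+Y/\bar T).
\]
The middle term tends to zero in probability, and the last is bounded in $L^{3/2}$ by H\"older's inequality.
\end{proof}

\subsection{Information Theory}

Besides the chain rule and the data processing inequality, we use three standard facts.

\begin{itemize}
\item[(F1)] Let $\mu$ be a probability measure proportional to $e^{-\|\mb x\|^2/(2v)}$ times a log-concave measure, for example a Gaussian with covariance at most $v\bI$. Then $W_2^2(\mu',\mu)\le2v\KL(\mu'\|\mu)$ for every $\mu'$ \citep{tal,ov}, and $\Cov(\mu)\preceq v\bI$ \citep{bl}.

\item[(F2)] If $\E\|\vt\|^2<\infty$, then $\cI(t):=I(\vt;\sqrt t\,\vt+\mb z)$ has derivative $\frac12\mmse(\vt\mid\sqrt t\,\vt+\mb z)$, which is non-increasing in $t$ \citep{gsv}. In particular, $\cI(t)\le\frac t2\Tr\Cov(\vt)$.

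\item[(F3)] If $\E\|\mb x\|^2<\infty$ and $p_v$ is the density of $\mb x_v=\mb x+\sqrt v\,\mb z$, then $\frac{\mathrm d}{\mathrm dv}h(\mb x_v)=\frac12\E\|\nabla\log p_v(\mb x_v)\|^2\le d/(2v)$ for $v>0$. This is de Bruijn's identity; see \citet{gsv}.
\end{itemize}

Centering the two variables in a coupling and applying the triangle inequality in $L^2$ also gives
\begin{equation}\label{eq:w2}
W_2^2(\mu',\mu)\ge\|\mathrm{mean}(\mu')-\mathrm{mean}(\mu)\|^2
+\Big(\sqrt{\Tr\Cov(\mu')}-\sqrt{\Tr\Cov(\mu)}\Big)^2 .
\end{equation}

\subsection{Random Matrix Theory}

Let $\bS$ satisfy Assumption~\ref{as:spec}, and let $a>0$ and $f$ be continuous on $(0,\infty)$. Let $\mb G$ be an $m\times d$ standard Gaussian matrix with $d/m\to\gamma\in(0,\infty)$, and put $\mb S=a(\bS)^{1/2}\mb G^\top\mb G\,a(\bS)^{1/2}/m$. For each $\lambda>0$, almost surely,
\begin{equation}\label{eq:rmt}
\frac1d\Tr\big[f(\bS)\,\lambda(\mb S+\lambda\bI)^{-1}\big]\to\av{\frac{f\,\xi_\lambda}{a+\xi_\lambda}},
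\end{equation}
where $\xi_\lambda$ is the positive solution of $\lambda=\xi_\lambda(1-\gamma\av{a/(a+\xi_\lambda)})$ \citep{rm}.

\begin{lemma}\label{lem:proj}
Let $\bm\Pi$ be the orthogonal projector onto the range of $\mb S$. Set $\xi=0$ if $\gamma\le1$, and otherwise let $\xi$ solve $\gamma\av{a/(a+\xi)}=1$. Then $d^{-1}\Tr[f(\bS)(\bI-\bm\Pi)]\toP\av{f\xi/(a+\xi)}$.
\end{lemma}

\begin{proof}
If $\gamma\le1$, then $\bI-\bm\Pi$ has rank $o(d)$. If $\gamma>1$, the smallest eigenvalue of $\mb G\mb G^\top/m$ tends to $(\sqrt\gamma-1)^2$ \citep{bs}. So the nonzero eigenvalues of $\mb S$ eventually exceed a constant $c_1>0$, and then $\|\lambda(\mb S+\lambda\bI)^{-1}-(\bI-\bm\Pi)\|\le\lambda/c_1$. Apply \eqref{eq:rmt} and let $\lambda\downarrow0$, so that $\xi_\lambda\to\xi$.
\end{proof}

\section{Proof of Proposition~\ref{prop:teacher}}

Write $\lambda=\lambda_t$, $\hat\bS=\bX^\top\bX/n$, $\mb R=(\hat\bS+\lambda\bI)^{-1}$ and $\underline{\mb R}=(\bX\bX^\top/n+\lambda\bI)^{-1}$. Then
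\begin{equation}\label{eq:ridgeerr}
\hat\vb_t-\vb_\star=-\lambda\mb R\vb_\star+\mb R\bX^\top\bm\varepsilon/n,\qquad
\mb r=\lambda\underline{\mb R}\,\mb y .
\end{equation}
Given $\bX$, both $\cL_t-\sigma^2$ and $T$ are quadratic forms in $(\sqrt d\,\vb_\star,\bm\varepsilon)$, whose entries are independent and centered with bounded fourth moments. The matrices of these forms have norm $O(1/n)$ with high probability, so the conditional variances tend to zero. With $\lambda_d^\star=\sigma^2d/n$, the conditional means are
\begin{align*}
\E[\cL_t\mid\bX]&=\sigma^2+d^{-1}\Tr(\lambda\bS\mb R)+(\lambda_d^\star-\lambda)\,\partial_\lambda\big[d^{-1}\Tr(\lambda\bS\mb R)\big],\\
\E[T\mid\bX]&=\lambda^2d^{-1}\big[\Tr\underline{\mb R}-(\lambda_d^\star-\lambda)\,\partial_\lambda\Tr\underline{\mb R}\big].
\end{align*}
By \eqref{eq:rmt} with $a(s)=s$ and the identity $\lambda\Tr\underline{\mb R}=n-d+\lambda\Tr\mb R$, we have $d^{-1}\Tr(\lambda\bS\mb R)\to(\kappa-\lambda)/\gamma_t$ and $n^{-1}\Tr\underline{\mb R}\to1/\kappa$. These functions of $\lambda$ are concave and convex respectively, so their derivatives converge too. Since $\partial_\lambda\kappa=1/\chi$, we obtain $\cL_t\toP\tau/\gamma_t$ and $T\toP\lambda^2\tau/(\gamma_t\kappa^2)$.

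Definition~\ref{def:kappa} gives $\chi\kappa=\lambda+\gamma_t\av{\kappa^2s/(s+\kappa)^2}$. Hence $\chi\tau=\lambda_t^\star+\gamma_t\av{\kappa^2s/(s+\kappa)^2}$, and substituting the definition of $\chi$ yields the second expression for $\ell$. \qed

\section{Proof of Theorem~\ref{thm:ridge}}

\paragraph{Parts (a) and (b).}
By rotation, we may take $\bS$ diagonal. Let $\tilde\bS=\tilde\bX^\top\tilde\bX/n_s$ and $\mb P=\lambda_s(\tilde\bS+\lambda_s\bI)^{-1}$, so that $\hat\vb_s=\hat\vb_t-\mb P\hat\vb_t$. From \eqref{eq:ridgeerr},
\[
\E[\hat\vb_t(\hat\vb_t-\vb_\star)^\top\mid\bX]=d^{-1}(\lambda_d^\star-\lambda_t)\hat\bS\mb R^2 .
\]
Since $\mb P$ is independent of the teacher,
\[
\E\cL_s-\E\cL_t=\E\|\bS^{1/2}\mb P\hat\vb_t\|^2
-\frac{2(\lambda_d^\star-\lambda_t)}d\Tr\big(\bS\,\E[\mb P]\,\E[\hat\bS\mb R^2]\big).
\]
The law of the covariates is invariant under sign changes of coordinates. So both matrix expectations are diagonal, and their diagonal entries are positive. This proves (a).

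If $n_s\ge d+2$, then $\E\Tr\tilde\bS^{-1}<\infty$. As $\lambda_s\downarrow0$, we have $\mb P/\lambda_s\to\tilde\bS^{-1}$ and $\|\mb P\|^2/\lambda_s\to0$, and both are dominated by $\|\tilde\bS^{-1}\|$. When $\lambda_t<\lambda_d^\star$, the ratio $(\E\cL_s-\E\cL_t)/\lambda_s$ therefore has a negative limit. This proves (b).

\paragraph{Part (c).}
For $p\in\{t,s\}$, let $m_{p,j}$ be the integral of $(x+\lambda_p)^{-j}$ against the Marchenko--Pastur law with ratio $\gamma_p$. \citet[Theorem 4]{mh} show that $\cL_s-\cL_t$ converges in probability to
\[
\Delta=(\lambda_t^\star-\lambda_t)(m_{t,1}-\lambda_tm_{t,2})(\lambda_s^2m_{s,2}-2\lambda_sm_{s,1})+\lambda_s^2m_{s,2}(1-\lambda_tm_{t,1}).
\]
By \eqref{eq:rmt}, $\lambda_tm_{t,1}=\kappa/(1+\kappa)$. Differentiating gives $m_{t,1}-\lambda_tm_{t,2}=1/(\chi(1+\kappa)^2)$. With $w=1+\kappa$, Definition~\ref{def:kappa} reads $w+\gamma_t/w=1+\gamma_t+\lambda_t$ and $w-\gamma_t/w=\chi w$. So the denominator in \eqref{eq:c} equals $\chi w$, and
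\begin{equation}\label{eq:ctau}
c=\frac{\tau-\kappa}{1+\kappa}>-1 .
\end{equation}
Put $v=1-\lambda_sm_{s,1}$. The same identities for the student give $\lambda_s=(1-v)(1-\gamma_sv)/v$ and $\lambda_s^2m_{s,2}=(1-v)^2/(1-\gamma_sv^2)$. As $\lambda_s$ varies, $v$ ranges over $(0,1/\gamma_s)$. Thus
\[
\Delta=\frac{1-v}{1+\kappa}\Big[(1+c)\frac{1-v}{1-\gamma_sv^2}-2c\Big].
\]
On this range, $(1-v)/(1-\gamma_sv^2)$ has minimum $(1+\omega)/2$, attained at $v=1-\omega$. So $\Delta$ can be negative if and only if $(1+c)(1+\omega)<4c$, which is \eqref{eq:ridgecond}. \qed

\section{Proof of Theorem~\ref{thm:opt}}
\label{app:opt}

By Proposition~\ref{prop:teacher}, Assumption~\ref{as:general} holds. Apply Theorem~\ref{thm:entropy} with $\ell_d=\tau n/d\to\ell$, and adjoin the independent matrix $\tilde\bZ$ to both $P$ and $Q$. By Lemma~\ref{lem:moments}, $\KL(P\|Q)\le\cK=o(d)$. Under $Q$, we have $\vt\sim\N(\mb0,\bS/d)$ and $\mb u=\vt+\sqrt{\tau/d}\,\mb z$. Expectations below are under $P$.

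\paragraph{What the student observes.}
For the ridge penalty, $\mb g=\lambda_t\bS^{-1}\hat\vt$. Hence
\[
\hat\vt=\bS(\bS+\kappa_T\bI)^{-1}\mb u,\qquad \kappa_T:=\lambda_t\sqrt{\ell_d/T}\toP\kappa .
\]
Define
\[
\mb w=(\bS+\tau\bI)^{-1/2}\mb u,\quad \mb A=a(\bS),\quad
\mb C=\bS(\bS+\tau\bI)^{-1/2},\quad \mb D=(\bS+\kappa\bI)(\bS+\kappa_T\bI)^{-1}.
\]
Then $\tilde{\mb y}=\tilde\bZ\mb A^{1/2}\mb D\mb w$. Let $\bm\Pi$ and $\bm\Pi_T$ be the orthogonal projectors onto the row spaces of $\tilde\bZ\mb A^{1/2}$ and $\tilde\bZ\mb A^{1/2}\mb D$. The second space is the image of the first under $\mb D$, and $\|\mb D-\bI\|\toP0$. So $\|\bm\Pi_T-\bm\Pi\|\toP0$. The student's data are a function of $V=(T,\tilde\bZ,\bm\Pi_T\mb w)$, and therefore
\begin{equation}\label{eq:genie}
\cL_{\rm opt}\ge\sigma^2+\mmse(\vt\mid V).
\end{equation}

\paragraph{The posterior.}
Under $Q$, the four variables $\mb w$, $\vt-\mb C\mb w$, $T$ and $\tilde\bZ$ are independent. The first two are centered Gaussians with covariances $\bI/d$ and $\tau\bS(\bS+\tau\bI)^{-1}/d$. Hence $Q_{\vt|V}=\N(\mb C\bm\Pi_T\mb w,\bm\Psi)$, where
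\[
\bm\Psi=d^{-1}\big[\tau\bS(\bS+\tau\bI)^{-1}+\mb C(\bI-\bm\Pi_T)\mb C\big]\preceq d^{-1}\bS .
\]
Data processing and the chain rule give $\E\KL(P_{\vt|V}\|Q_{\vt|V})\le\cK$. By (F1),
\[
\E\,W_2^2(P_{\vt|V},Q_{\vt|V})\le2\|\bS\|\cK/d\to0 .
\]
With \eqref{eq:w2}, this implies
\begin{equation}\label{eq:post}
\E\big\|\E[\vt\mid V]-\mb C\bm\Pi_T\mb w\big\|^2\to0,\qquad
\sqrt{\mmse(\vt\mid V)}-\sqrt{\E\Tr\bm\Psi}\to0 .
\end{equation}
The variable $\Tr\bm\Psi$ is bounded. Replacing $\bm\Pi_T$ by $\bm\Pi$ and applying Lemma~\ref{lem:proj} gives
\begin{equation}\label{eq:limit}
\mmse(\vt\mid V)\to\av{\frac{\tau s}{s+\tau}}+\av{\frac{s^2}{s+\tau}\cdot\frac\xi{a(s)+\xi}}.
\end{equation}

\paragraph{The explicit student.}
Since $\bS^{1/2}\bm\Gamma=\mb A^{1/2}$, the student \eqref{eq:student} satisfies $\bS^{1/2}\hat\vb_s=\mb C\bm\Pi\mb D\mb w$. The norm $\|\bm\Pi\mb D-\bm\Pi_T\|$ is bounded by a constant and tends to zero in probability. Also, $\E\|\mb w\|^4=O(1)$ by Lemma~\ref{lem:moments}. By Cauchy--Schwarz and \eqref{eq:post},
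\[
\E\big\|\bS^{1/2}\hat\vb_s-\E[\vt\mid V]\big\|^2\to0 .
\]
So this student attains the lower bound \eqref{eq:genie} in the limit.

\paragraph{Putting everything together.}
We have shown that $\cL_{\rm opt}-\sigma^2$ converges to the right side of \eqref{eq:limit}. Subtract the expression for $\ell-\sigma^2$ in Proposition~\ref{prop:teacher} and use
\[
\frac{\kappa^2s+\tau s^2}{(s+\kappa)^2}-\frac{\tau s}{s+\tau}=\frac{(\tau-\kappa)^2s^2}{(s+\kappa)^2(s+\tau)},
\qquad \tau-\kappa=\frac{\lambda_t^\star-\lambda_t}\chi .
\]
This gives \eqref{eq:Delta}. \qed

\section{Proof of Theorem~\ref{thm:phase}}

The first term of \eqref{eq:Delta} does not depend on $\gamma_s$. It is zero if $\lambda_t=\lambda_t^\star$ and negative otherwise. The second term is zero for $\gamma_s\le1$. As $\gamma_s$ increases from $1$ to $\infty$, the parameter $\xi$ increases continuously and strictly from $0$ to $\infty$. So $\Delta_{\rm opt}$ is continuous and strictly increasing on $[1,\infty)$. By \eqref{eq:limit}, its limit at infinity is $\sigma^2+\av s-\ell$. This proves the first two claims.

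If $\bS=\bI$, then $\xi/(a(1)+\xi)=\omega^2$, and the third claim follows from \eqref{eq:ctau}. \qed

\section{Proof of Theorem~\ref{thm:entropy}}
\label{app:entropy}

We condition on $\vt$ and bound the ratio of the two densities pointwise. For $\mb b\in\R^d$, write
\[
\mb g=\nabla\psi(\mb b),\qquad \mb H=\nabla^2\psi(\mb b),\qquad \mb h=\vt-\mb b,\qquad L=\sigma^2+\|\mb h\|^2 .
\]
At $\mb b=\hat\vt$ we have $L=\cL_t$. We write $\phi$ for the standard Gaussian density in any dimension, and we put $\nu=\sqrt{T/\ell}$.

\paragraph{The density of $(\hat\vt,T)$.}
Fix $\bZ$. By \eqref{eq:kkt}, the map $\mb y\mapsto\mb r$ is a bijection of $\R^n$. Its inverse is $\mb y=\mb r+\bZ\mb b$ with $\mb b=(\nabla\psi)^{-1}(\bZ^\top\mb r/n)$. This inverse is $C^1$, with Jacobian determinant
\[
\det(\bI+\bZ\mb H^{-1}\bZ^\top/n)=\det(\mb H+\bZ^\top\bZ/n)/\det\mb H .
\]
Since $\mb y-\bZ\vt=\mb r-\bZ\mb h$, the pair $(\bZ,\mb r)$ has density
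\[
\phi(\bZ)\,(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac{\|\mb r-\bZ\mb h\|^2}{2\sigma^2}\Big)\frac{\det(\mb H+\bZ^\top\bZ/n)}{\det\mb H}.
\]
In particular, $T>0$ almost surely.

Now fix $\mb r\ne\mb0$, and rotate $\R^n$ so that $\mb r$ becomes $\sqrt{nT}$ times the first basis vector. Let $\mb x^\top$ be the first row of the rotated $\bZ$, and let $\mb W$ consist of the other $n-1$ rows. The relation $\bZ^\top\mb r=n\mb g$ says that $\mb x=\sqrt{n/T}\,\mb g$. We change variables from $\mb x$ to $\mb b$. The Jacobian determinant is $(n/T)^{d/2}\det\mb H$, which cancels the denominator above. In the new variables,
\[
\|\mb r-\bZ\mb h\|^2=\frac nT(T-\mb g^\top\mb h)^2+\|\mb W\mb h\|^2,\qquad
\frac{\bZ^\top\bZ}n=\frac{\mb g\mb g^\top}T+\frac{\mb W^\top\mb W}n .
\]
The resulting density depends on $\mb r$ only through $T$. Polar coordinates replace $\mathrm d\mb r$ by $(\pi n)^{n/2}T^{n/2-1}\mathrm dT/\Gamma(n/2)$. Moreover, $\phi(\mb W)e^{-\|\mb W\mb h\|^2/(2\sigma^2)}$ equals $(\sigma^2/L)^{(n-1)/2}$ times the density of a matrix $\mb W'$ with independent $\N(\mb0,(\bI+\mb h\mb h^\top/\sigma^2)^{-1})$ rows. Integrating out $\mb W$, we find that $(\hat\vt,T)$ has density
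\begin{equation}\label{eq:density}
p(\mb b,T)=\frac{(n/2)^{n/2}}{\Gamma(n/2)}\,\frac{\sqrt L}{\sigma T}\Big(\frac TL\Big)^{n/2}\Big(\frac n{2\pi T}\Big)^{d/2}
\exp\Big(-\frac{n\|\mb g\|^2}{2T}-\frac{n(T-\mb g^\top\mb h)^2}{2\sigma^2T}\Big)\,\mathcal D,
\end{equation}
where $\mathcal D=\E_{\mb W'}\det(\mb B+\mb W'^\top\mb W'/n)$ and $\mb B=\mb H+\mb g\mb g^\top/T$.

\paragraph{Analysis of $\mathcal D$.}
For $\mb N\succ0$ we have $\det(\mb N+\mb w\mb w^\top)=(1+\mb w^\top\mb N^{-1}\mb w)\det\mb N$. So $\mathcal D$ can only increase when we replace the rows of $\mb W'$, one at a time, by standard Gaussian rows. After this replacement, rotation invariance lets us take $\mb B$ diagonal.

We expand the determinant in the principal minors of the Wishart matrix. With $n-1$ degrees of freedom, a principal minor of order $j$ has mean $(n-1)!/(n-1-j)!$ for $j\le n-1$, and it vanishes for larger $j$. Therefore
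\[
\mathcal D\le\sum_{J\subseteq[d],\ |J|\le n-1}\frac{(n-1)!}{(n-1-|J|)!\;n^{|J|}}\prod_{i\notin J}B_{ii}.
\]
Apply $1/k!\le e^{n\nu}(n\nu)^{-k}$ with $k=n-1-|J|$. Since $\sum_{J\subseteq[d]}\nu^{|J|}\prod_{i\notin J}B_{ii}=\det(\mb B+\nu\bI)$,
\begin{equation}\label{eq:det}
\mathcal D\le\frac{n!}{n^n}\,e^{n\nu}\nu^{1-n}\det(\mb B+\nu\bI)
\le\frac{n!}{n^n}\,e^{n\nu}\nu^{d-n}\Big(\nu+\frac{\|\mb g\|^2}T\Big)\det(\bI+\mb H/\nu).
\end{equation}
The second inequality uses the rank-one formula again, with $(\mb H+\nu\bI)^{-1}\preceq\bI/\nu$.

\paragraph{The density ratio.}
For fixed $T$, the factor $\det(\bI+\mb H/\nu)$ is exactly the Jacobian determinant of $\mb b\mapsto\mb u=\mb b+\mb g/\nu$. So the Hessian of the penalty disappears when we pass to the density $\bar p$ of $(\mb u,T)$. The Stirling bounds $n!\le e\sqrt n\,(n/e)^n$ and $\Gamma(x)\ge\sqrt{2\pi/x}\,(x/e)^x$ give
\[
\frac{(n/2)^{n/2}}{\Gamma(n/2)}\cdot\frac{n!}{n^n}\le n\,e^{-n/2}.
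\]
Combining this with \eqref{eq:density}, \eqref{eq:det} and $T=\nu^2\ell$, we get
\[
\bar p(\mb u,T)\le\frac{n\sqrt L}{\sigma T}\Big(\nu+\frac{\|\mb g\|^2}T\Big)\Big(\frac\ell L\Big)^{n/2}\Big(\frac n{2\pi\ell}\Big)^{d/2}
\exp\Big(\frac n2\Big[2\nu-1-\frac{\|\mb g\|^2}T-\frac{\zeta^2}{\sigma^2T}\Big]\Big),
\]
where $\zeta=T-\mb g^\top\mb h$.

Let $q$ be the density of $\N(\vt,\frac\ell n\bI)$. Since $\mb u-\vt=\mb g/\nu-\mb h$,
\[
\frac{\|\mb u-\vt\|^2}\ell=\frac{\|\mb g\|^2}T-2\nu+\frac{2\nu\zeta}T+\frac L\ell-\frac{\nu^2\sigma^2}T .
\]
Dividing by $q(\mb u)$ and completing the square in $\zeta$ yields
\begin{equation}\label{eq:ratio}
\frac{\bar p(\mb u,T)}{q(\mb u)}\le\frac{n\sqrt L}{\sigma T}\Big(\nu+\frac{\|\mb g\|^2}T\Big)
\exp\Big(\frac n2\,\varphi\Big(\frac L\ell\Big)-\frac{n(\zeta-\nu\sigma^2)^2}{2\sigma^2T}\Big).
\end{equation}

\paragraph{Putting everything together.}
Drop the negative term in the exponent of \eqref{eq:ratio}, and divide by the density of $T$ under $Q$. By \eqref{eq:kkt}, we have $\nu+\|\mb g\|^2/T\le e^{|\log(T/\ell)|/2}(1+S)$ on the teacher's data. Hence, almost surely,
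\[
\log\frac{\mathrm dP}{\mathrm dQ}\le\frac n2\varphi\Big(\frac{\cL_t}\ell\Big)+\log(4n)+\log(1+S)+\frac12\log\frac{\cL_t}{\sigma^2}+\Big|\log\frac T\ell\Big| .
\]
Take expectations. Since $\E S\le\E\Tr(\bZ^\top\bZ)/n=d$, Jensen's inequality gives $\E\log(1+S)\le\log(d+1)$. \qed

\section{Proof of Corollary~\ref{cor:lc}}

Let $v=\ell/n$ and $f(\mb u)=\E_Q[\vt\mid\mb u]$. The posterior $Q_{\vt|\mb u,T}$ is proportional to the prior times $e^{-\|\mb u-\vt\|^2/(2v)}$, so (F1) applies to it. The chain rule, Theorem~\ref{thm:entropy} and \eqref{eq:w2} give
\[
\E_P\big\|\E_P[\vt\mid\mb u,T]-f(\mb u)\big\|^2\le2v\cK .
\]
The Jacobian of $f$ is $\Cov_Q(\vt\mid\mb u)/v\preceq\bI$, so $f$ is $1$-Lipschitz. Applying (F1) to $\N(\vt,v\bI)$, we can couple the two conditional laws of $\mb u$ given $\vt$ at mean squared distance at most $2v\cK$. Therefore
\[
\Big|\big(\E_P\|\vt-f(\mb u)\|^2\big)^{1/2}-\sqrt{M_d(\ell)}\Big|\le\sqrt{2v\cK}.
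\]
The first claim follows from the triangle inequality, because $(\mb u,T)$ and $(\hat\vb_t,T)$ determine each other. The second holds because a student is a function of $\hat\vb_t$ and the independent matrix $\tilde\bX$. \qed

\section{Proof of Theorem~\ref{thm:general}}

For a general prior, (F1) does not apply to the posterior. We compare mutual informations instead. Recall $\cI$ from (F2), and let $m_2=\E\|\vt\|^2$.

\begin{lemma}\label{lem:info}
Let $P'$ and $Q'$ be two laws of a triple $(\vt,\mb v,T)$ with the same marginal for $\vt$. Suppose that under $Q'$ we have $\mb v=\vt+\sqrt v\,\mb z$, with $T$ independent of $(\vt,\mb v)$ and possibly constant. If $\KL(P'\|Q')\le k$, then
\[
\big|I_{P'}(\vt;\mb v,T)-\cI(1/v)\big|\le5k+2\sqrt{2k}\,\big(\sqrt d+\sqrt{m_2/v}\big).
\]
\end{lemma}

\begin{proof}
Let $j(\vt,\mb x)=\log[q(\mb x\mid\vt)/q(\mb x)]$, where $q(\cdot\mid\vt)$ and $q$ are the conditional and marginal densities of $\mb v$ under $Q'$. Then $\E_{Q'}j=\cI(1/v)$ and
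\[
I_{P'}(\vt;\mb v,T)-\E_{P'}j=\KL(P'\|Q')-\KL(P'_{\mb v,T}\|Q'_{\mb v,T})\in[0,k].
\]
We have $\nabla_{\mb x}j=(\vt-f(\mb x))/v$, where $f(\mb x)=\E_{Q'}[\vt\mid\mb v=\mb x]$. The posterior reweights the prior by a decreasing function of $\|\vt-\mb x\|^2$, which cannot increase the mean of $\|\vt-\mb x\|^2$. Hence $\|f(\mb x)-\mb x\|\le\|\mb x\|+\sqrt{m_2}$, and
\[
v\,\|\nabla_{\mb x}j(\vt,\mb x)\|\le2\|\mb x-\vt\|+\|\vt\|+\sqrt{m_2}.
\]
By (F1), we can couple the two conditional laws of $\mb v$ given $\vt$ at $L^2$ distance at most $\sqrt{2kv}$. Each fixed convex combination of the coupled vectors is within $\sqrt{dv}+\sqrt{2kv}$ of $\vt$ in $L^2$. Integrating the gradient along the segment and applying Cauchy--Schwarz gives
\[
|\E_{P'}j-\E_{Q'}j|\le\frac{2\sqrt{2kv}}v\big(\sqrt{dv}+\sqrt{2kv}+\sqrt{m_2}\big).
\]
Adding the two bounds proves the lemma.
\end{proof}

In every application below, $v$ is of order $1/n$ and $k=o(n)$, so the error in Lemma~\ref{lem:info} is $o(n)$. By Theorem~\ref{thm:entropy} and Lemma~\ref{lem:moments}, $\KL(P\|Q)\le\cK=o(n)$.

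\paragraph{Lower bound.}
Put $t=n/\ell$ and $\alpha=\eta t$. Introduce an extra observation $\mb o=\vt+\mb z/\sqrt\alpha$, and let $\mb v=(t\mb u+\alpha\mb o)/(t+\alpha)$. Under $Q$, the law of $\mb v$ given $\vt$ is $\N(\vt,\bI/(t+\alpha))$. By data processing, Lemma~\ref{lem:info} applies with $k=\cK$ both to $\mb v$ and to $(\mb u,T)$. Using (F2) conditionally on $(\mb u,T)$ in the first line, and (F2) again in the last,
\begin{align*}
\frac\alpha2\mmse(\vt\mid\mb u,T)&\ge I(\vt;\mb o\mid\mb u,T)\ge I(\vt;\mb v)-I(\vt;\mb u,T)\\
&\ge\cI(t+\alpha)-\cI(t)-o(n)\\
&\ge\frac\alpha2M_d\Big(\frac\ell{1+\eta}\Big)-o(n).
\end{align*}
Since $\hat\vb_t$ is a function of $(\mb u,T)$ and $\ell/(1+\eta)\ge(1-\eta)\ell$, the left inequality of \eqref{eq:sandwich} follows.

\paragraph{Upper bound.}
Put $v_0=\ell/n$. The vector $\mb u_0=\hat\vt+\sqrt{\ell/\bar T}\,\mb g$ is a function of $\hat\vb_t$ alone. By (F1) and Lemma~\ref{lem:moments}, it can be coupled, given $\vt$, with a $\N(\vt,v_0\bI)$ vector at mean squared distance $\epsilon_d=o(1)$.

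For $v>v_0$, let $\mb x_v=\mb u_0+\sqrt{v-v_0}\,\mb z$, with conditional density $p_v(\cdot\mid\vt)$. Joint convexity of relative entropy, applied to the coupling, gives
\[
\delta(v):=\E\KL\big(p_v(\cdot\mid\vt)\,\|\,\N(\vt,v\bI)\big)\le\frac{\epsilon_d}{2(v-v_0)}.
\]
Let $v_1=(1+\eta/2)v_0$ and $v_2=(1+\eta)v_0$. Then $\delta(v_1)$ and $\delta(v_2)$ are $o(n)$.

Write $\mb s_v=\nabla\log p_v(\mb x_v\mid\vt)$ and $\mb e_v=\mb s_v+(\mb x_v-\vt)/v$. We have
\[
\delta(v)=-h(\mb x_v\mid\vt)+\frac d2\log(2\pi v)+\frac{\E\|\mb x_v-\vt\|^2}{2v}.
\]
Integration by parts gives $\E[\mb s_v^\top(\mb x_v-\vt)]=-d$. So (F3), whose bound justifies averaging over $\vt$, yields
\[
\delta'(v)=-\frac12\E\|\mb s_v\|^2+\frac dv-\frac{\E\|\mb x_v-\vt\|^2}{2v^2}=-\frac12\E\|\mb e_v\|^2 .
\]
The score of the marginal density of $\mb x_v$ is $\E[\mb s_v\mid\mb x_v]$. Applying (F3) to both terms of $I(\vt;\mb x_v)=h(\mb x_v)-h(\mb x_v\mid\vt)$, we get
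\[
\frac{\mathrm d}{\mathrm dv}I(\vt;\mb x_v)=-\frac12\E\big\|\mb s_v-\E[\mb s_v\mid\mb x_v]\big\|^2 .
\]
By the definition of $\mb e_v$,
\[
\frac{\vt-\E[\vt\mid\mb x_v]}v=\big(\mb s_v-\E[\mb s_v\mid\mb x_v]\big)-\big(\mb e_v-\E[\mb e_v\mid\mb x_v]\big).
\]
Take the $L^2$ norm over the randomness and over $v\in[v_1,v_2]$. Minkowski's inequality and the two derivative formulas give
\[
\Big(\int_{v_1}^{v_2}\frac{\mmse(\vt\mid\mb x_v)}{v^2}\,\mathrm dv\Big)^{1/2}
\le\big(2I(\vt;\mb x_{v_1})-2I(\vt;\mb x_{v_2})\big)^{1/2}+\big(2\delta(v_1)\big)^{1/2}.
\]
Let $\alpha'=1/v_1-1/v_2$, which is of order $n$. Since $\mb x_v$ is a function of $\hat\vb_t$ and independent noise, the integral is at least $\alpha'\mmse(\vt\mid\hat\vb_t)$. By Lemma~\ref{lem:info} and (F2),
\[
2I(\vt;\mb x_{v_1})-2I(\vt;\mb x_{v_2})=2\cI(1/v_1)-2\cI(1/v_2)+o(n)\le\alpha'M_d\big((1+\eta)\ell\big)+o(n).
\]
Dividing by $\sqrt{\alpha'}$ and using $M_d\le m_2=O(1)$ proves the right inequality of \eqref{eq:sandwich}.

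\paragraph{Putting everything together.}
The student's data are a function of $\hat\vb_t$ and the independent matrix $\tilde\bX$. Hence $\cL_{\rm opt}\ge\sigma^2+\mmse(\vt\mid\hat\vb_t)$. If $\gamma_s<1$, then $\tilde\bX$ has full column rank almost surely for all large $d$, so the data determine $\hat\vb_t$ and equality holds. Letting $d\to\infty$ and then $\eta\downarrow0$ in \eqref{eq:sandwich} completes the proof. \qed

\end{document}
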